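# On Solvers for Group-Wise ℓ_p Regularization: Stability of ADMM and Exponential Instability of FISTA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pham proved that the minimizer of group bridge regression is uniformly stable, and proposed ADMM and FISTA for computing it. We study whether the computed vector is stable as well. For every $1\le p<2$, every large $n$, and every regularization parameter $\lambda$ between $n^{-1/2}$ and $(\log n)^{-C}$, we construct a well-specified linear model with bounded data and $O(\log n)$ features on which FISTA is unstable. With high probability, redrawing one of $n$ independent examples moves the minimizer by at most $1/(\lambda n)$, but moves the FISTA iterate by a constant after $O(\log n)$ iterations. The earlier exponential lower bound for Nesterov's method used a specially built non-quadratic loss and a worst-case pair of samples. Our proof makes FISTA evaluate a deep network that iterates a chaotic map. For $1<p<2$ and bounded data we also prove upper bounds. As $\lambda\to0$, the best constant in a $1/n$ stability bound for all iterates is polynomial in $1/\lambda$ for ADMM with a fixed parameter $\rho\ge\lambda$, and is $\exp(\lambda^{-\Theta(1)})$ for FISTA.

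*Keywords:* ℓ_p regularization, group bridge regression, Lasso, algorithmic stability, FISTA, ADMM, lower bounds

## 1. Introduction

A regularized estimator is usually analyzed as an exact minimizer, although its user only sees the output of a solver. We examine this gap for group bridge regression,

$$\min_{\mathbf x}\ F(\mathbf x)=f(\mathbf x)+g(\mathbf x),\qquad f(\mathbf x)=\frac1{2n}\|\mathbf y-\mathbf A\mathbf x\|_2^2,\qquad g(\mathbf x)=\lambda\sum_{i=1}^G\|\mathbf x_i\|_2^p, \tag{1}$$

where $\mathbf x=[\mathbf x_1;\ldots;\mathbf x_G]$ is split into groups. Singleton groups and $p=1$ give the Lasso.

One reason to prefer $p>1$ is algorithmic stability [2], which the Lasso lacks [3]. Building on [4], Pham [1] showed that for $1<p\le2$ the minimizer of (1) has uniform stability of order $1/n$, with a constant polynomial in $1/\lambda$. He then derived two solvers, based on ADMM [5] and on FISTA [6]. His stability theorem does not cover their iterates.

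More is known for smooth objectives. Gradient descent is stable because its steps are nonexpansive [7]. Chen, Jin and Yu [8] proved that $k$ steps of Nesterov's method have stability $O(k^2/n)$ on convex quadratics; see also [9]. The work closest to ours is that of Attia and Koren [10], who showed that on general smooth convex losses its uniform stability becomes constant after $O(\log n)$ steps. Their loss is a one-dimensional function with linear pieces, assembled along the trajectories of one chosen pair of samples, and they set the strongly convex case aside. Stable modifications of accelerated methods followed [11, 12]. Lei, Wang and Yuan [13] recently proved polynomial on-average bounds for stochastic gradient steps with momentum, noting that the lower bound of [10] concerns only the worst case.

These results leave room to expect that FISTA is stable on (1), at least on random samples. The loss is quadratic, the penalty cannot be tailored to a trajectory, and for $p>1$ the objective is strongly convex on bounded sets. We show that FISTA can nevertheless lose stability after $O(\log n)$ iterations, for every $p\in[1,2)$ and for all but a vanishing fraction of neighboring i.i.d. samples. For $1<p<2$ we also bound the instability from above, and show that Pham's guarantee does extend to ADMM.

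We borrow one mechanism from [10]. Momentum turns a small difference in velocity into a large difference in position, and one step of high curvature turns it back. Amplifying a *typical* perturbation takes more, since sampling noise of size $n^{-1/2}$ is amplified too and pushes both runs off any prearranged trajectory. We therefore prove a simulation theorem. The data can be chosen so that FISTA evaluates a prescribed recurrent network, at one layer per constant number of iterations. We then choose a network that expands a circle at every point. Unrolled thresholding iterations have long been viewed as networks with learned weights [14]. Here the algorithm is unchanged, and only the regression problem is chosen.

Section 2 states the results. Section 3 proves the simulation theorem and builds the expanding network. Section 4 turns it into a learning problem, and Section 5 concludes. The Appendix proves the upper bounds.

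## 2. Algorithmic Stability of the Iterates

A sample $S$ consists of $n$ examples $(\mathbf a_i,y_i)$, and the $\mathbf a_i^T$ are the rows of $\mathbf A$. All examples, including test examples, satisfy $\|\mathbf a\|_2\le1$ and $|y|\le1$. Two samples are *neighbors* if they differ in one example. Write $\ell(\mathbf x;\mathbf a,y)=\frac12(\mathbf a^T\mathbf x-y)^2$. A method $S\mapsto\mathbf x(S)$ is *uniformly $\beta$-stable* if

$$|\ell(\mathbf x(S);\mathbf a,y)-\ell(\mathbf x(S');\mathbf a,y)|\le\beta \tag{2}$$

for all neighbors and all test examples. *Hypothesis stability*, in its replace-one form, asks only for a bound on the mean of the left side when all examples are drawn independently from one distribution. The minimizer of (1) is denoted by $\mathbf x^*(S)$.

Let $\boldsymbol\Sigma=\mathbf A^T\mathbf A/n$ and $L=\lambda_{\max}(\boldsymbol\Sigma)\le1$. FISTA, with the step size used in [1] and started at $\mathbf x^0=\mathbf x^{-1}=\mathbf 0$, is

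$$\hat{\mathbf x}^k=\mathbf x^k+\theta_k(\mathbf x^k-\mathbf x^{k-1}),\qquad \mathbf x^{k+1}=\arg\min_{\mathbf x}\Big\{g(\mathbf x)+\nabla f(\hat{\mathbf x}^k)^T\mathbf x+\frac L2\|\mathbf x-\hat{\mathbf x}^k\|_2^2\Big\}. \tag{3}$$

The *standard weights* are $\theta_0=0$ and $\theta_k=(t_k-1)/t_{k+1}$, where $t_1=1$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. They satisfy $0\le1-\theta_k\le4/(k+2)$, so the following theorem applies to them.

**Theorem 2.1.** *For every $p\in[1,2)$ there are constants $c,C>0$, with $cC\ge2$, such that the following holds for all sufficiently large $n$. Let*

$$n^{-1/2}\le\lambda\le(\log n)^{-C}.$$

*Let the weights $\theta_k\in[0,1]$ be fixed in advance, with $\theta_k\ge1-c$ for $\log n\le k\le C\log n$. Then there is a distribution $\mathcal D$ in dimension $d\le C\log n$, under which $y$ equals $\mathbf a^T\mathbf x^\circ$ plus independent uniform noise on $[-\frac12,\frac12]$, with the following property.*

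*Use singleton groups, draw $S\sim\mathcal D^n$, and form $S'$ by redrawing the first example. With probability at least $1-\lambda^c$, for every $k$ with $C\log n\le k\le\lambda^{-c}$,*

$$\|\mathbf x^k(S)-\mathbf x^k(S')\|_2\ge c,\qquad\text{whereas}\qquad\|\mathbf x^*(S)-\mathbf x^*(S')\|_2\le\frac1{\lambda n}, \tag{4}$$

*and*

$$\mathbb E_{(\mathbf a,y)\sim\mathcal D}\,\big|\ell(\mathbf x^k(S);\mathbf a,y)-\ell(\mathbf x^k(S');\mathbf a,y)\big|\ge\lambda. \tag{5}$$

*None of these iterates is uniformly $\beta$-stable for any $\beta<c$.*

The same holds for $d$ groups of arbitrary sizes. Pad each feature with identically zero features; the iterates then vanish on the added coordinates.

For comparison, ADMM starts at $\mathbf z^0=\mathbf u^0=\mathbf 0$ and computes

$$\mathbf x^{k+1}=\operatorname{prox}_{f/\rho}(\mathbf z^k-\mathbf u^k),\qquad \mathbf z^{k+1}=\operatorname{prox}_{g/\rho}(\mathbf x^{k+1}+\mathbf u^k),\qquad \mathbf u^{k+1}=\mathbf u^k+\mathbf x^{k+1}-\mathbf z^{k+1},$$

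where $\operatorname{prox}_h(\mathbf v)=\arg\min_{\mathbf x}\{h(\mathbf x)+\frac12\|\mathbf x-\mathbf v\|_2^2\}$. Its output is $\mathbf z^k$.

**Theorem 2.2.** *For every $p\in(1,2)$ there is a constant $C$ such that the following holds for all $0<\lambda\le\frac12$, all dimensions and groups, all neighbors $S,S'$, and all $k$.*

*(a) ADMM with any fixed $\rho\ge\lambda$ satisfies $\|\mathbf z^k(S)-\mathbf z^k(S')\|_2\le C\lambda^{-3}/n$, and it is uniformly $(C\lambda^{-4}/n)$-stable.*

*(b) FISTA with the standard weights satisfies*

$$\|\mathbf x^k(S)-\mathbf x^k(S')\|_2\le\frac1n\min\big\{C\lambda^{-3}3^k,\ \exp(\lambda^{-C})\big\}.$$

Take $1<p<2$ and the largest $\lambda$ allowed in Theorem 2.1. Then ADMM has uniform stability $\operatorname{polylog}(n)/n$, while even the hypothesis stability of FISTA is no better than $1/\operatorname{polylog}(n)$.

Part (b) shows that both logarithms in Theorem 2.1 are needed. A constant displacement requires $\lambda\le(\log n)^{-\Omega(1)}$. When $\lambda\ge n^{-1/4}$, it also requires $k=\Omega(\log n)$.

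**Corollary 2.3.** *Fix $1<p<2$. Consider the supremum, over all $n$, dimensions, groups, neighbors and iteration counts, of $n$ times the distance between the two outputs. As $\lambda\to0$, it is $O(\lambda^{-3})$ for ADMM with $\rho\ge\lambda$, and $\exp(\lambda^{-\Theta(1)})$ for FISTA with the standard weights.*

The upper bounds are Theorem 2.2. The lower bound is Theorem 2.1 with $n=\lfloor\exp(\lambda^{-1/C})\rfloor$.

## 3. FISTA as a Network

In Sections 3 and 4 the groups are singletons and $1\le p<2$. The symbol $\|\cdot\|$ without a subscript denotes the maximum norm or its induced matrix norm.

### 3.1. FISTA near a projection

Let $\phi(v)=v-\operatorname{prox}_{|\cdot|^p}(v)$, applied entrywise to vectors. For $p=1$ this clips $v$ to $[-1,1]$. For $p>1$ and $v>0$, write $v=z+pz^{p-1}$ with $z>0$. Then

$$\phi(v)=pz^{p-1},\qquad 0\le\phi'(v)\le p(p-1)z^{p-2}. \tag{6}$$

In all cases $\phi$ and $v\mapsto v-\phi(v)$ are odd, nondecreasing and 1-Lipschitz, and $|\phi(v)|\le2X^{p-1}$ whenever $|v|\le X$.

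Put $s=(\lambda/L)^{1/(2-p)}$ and divide the iterates by $s$. By homogeneity, (3) becomes

$$\mathbf v^{k+1}=\mathbf M\hat{\mathbf x}^k+\mathbf b,\qquad\mathbf x^{k+1}=\mathbf v^{k+1}-\phi(\mathbf v^{k+1}), \tag{7}$$

with $\mathbf M=\mathbf I-\boldsymbol\Sigma/L$ and $\mathbf b=\mathbf A^T\mathbf y/(nsL)$. For arbitrary $\mathbf M$ and $\mathbf b$, we call (7) the *run* $(\mathbf M,\mathbf b)$. For $1\le l\le k$ define

$$\Gamma_{k,l}=\sum_{i=l}^k\theta_l\theta_{l+1}\cdots\theta_{i-1},\qquad\tau_k=\sum_{l=1}^k\Gamma_{k,l},$$

where an empty product is 1 and $\tau_0=0$. Then $1\le\Gamma_{k,l}\le k$ and $k\le\tau_k\le k^2$. The increments $\nu_k=\tau_k-\tau_{k-1}$ satisfy $\nu_1=1$ and $\nu_{k+1}=1+\theta_k\nu_k$.

Let $\mathbf P$ be an orthogonal projection and $\mathbf E=\mathbf M-\mathbf P$. By (7),

$$\mathbf P\mathbf x^k=\mathbf P\hat{\mathbf x}^{k-1}+\mathbf P\big(\mathbf b+\mathbf E\hat{\mathbf x}^{k-1}-\phi(\mathbf v^k)\big).$$

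This is a recurrence for $\mathbf P\mathbf x^k$ with impulse response $\Gamma_{k,l}$. Solving it and substituting into (7) gives

$$\mathbf v^k=(\mathbf I-\mathbf P+\tau_k\mathbf P)\mathbf b-\sum_{l<k}\Gamma_{k,l}\mathbf P\phi(\mathbf v^l)+\mathbf r^k, \tag{8}$$

where $\mathbf r^k=\mathbf E\hat{\mathbf x}^{k-1}+\sum_{l<k}\Gamma_{k,l}\mathbf P\mathbf E\hat{\mathbf x}^{l-1}$. If $\|\mathbf P\|\le2$ and $k\le T$, then

$$\|\mathbf r^k\|\le6T^2\|\mathbf E\|\max_{l<k}\|\mathbf v^l\|. \tag{9}$$

For two runs with the same $\mathbf M$, (9) also holds with $\mathbf r^k$ and $\mathbf v^l$ replaced by their differences.

### 3.2. Simulating a network

The function $\phi$ is almost flat far from the origin. We will send each block of coordinates through the origin at high speed, so that it feels the nonlinearity at exactly one iteration. The entries of $\mathbf P$ then pass the result to the next block.

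Fix a layer map $\Psi(\boldsymbol\xi)=\mathbf K\phi(\boldsymbol\xi)+\boldsymbol\kappa$ on $\mathbb R^m$. Choose integers

$$w\ge\max\{m,\ 80(\|\mathbf K\|+\|\mathbf K^T\|)\},\qquad D\ge w,\qquad k_j=(D+j)w\ \ (1\le j\le D),\qquad T>\max\{300,k_D\}.$$

Assume that $\theta_k\ge1-1/(2w)$ for $k_1\le k\le k_D$. Put

$$d=2mD,\qquad q=8+\frac5{2-p},\qquad\eta=T^{-q}.$$

Split the first $mD$ coordinates of $\mathbb R^d$ into $D$ blocks of size $m$. For a run in $\mathbb R^d$, let $\boldsymbol\xi_j$ be block $j$ of $\mathbf v^{k_j}$.

**Theorem 3.1.** *Let $\bar{\boldsymbol\xi}_1,\ldots,\bar{\boldsymbol\xi}_D$ satisfy $\bar{\boldsymbol\xi}_{j+1}=\Psi(\bar{\boldsymbol\xi}_j)$ and $\|\bar{\boldsymbol\xi}_j\|\le T$. There are an orthogonal projection $\mathbf P$ on $\mathbb R^d$, a vector $\bar{\mathbf b}$ with $\|\bar{\mathbf b}\|\le T^q$, and a linear map $\mathbf U:\mathbb R^m\to\ker\mathbf P$ with $\|\mathbf e\|_2\le\|\mathbf U\mathbf e\|_2\le2\|\mathbf e\|_2$, for which the following holds. Call a run admissible if $\|\mathbf M-\mathbf P\|\le\eta$ and $\|\mathbf b-\bar{\mathbf b}\|\le\eta$.*

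*(i) Every admissible run satisfies $\|\boldsymbol\xi_1-\bar{\boldsymbol\xi}_1\|\le1/T$ and, for $1\le j<D$,*

$$\|\boldsymbol\xi_{j+1}-\Psi(\boldsymbol\xi_j)\|\le\frac1T\Big(1+\max_{i\le j}\|\boldsymbol\xi_i-\bar{\boldsymbol\xi}_i\|\Big).$$

*(ii) Let $(\mathbf M,\mathbf b)$ and $(\mathbf M,\mathbf b+\mathbf U\mathbf e)$ be admissible, and mark the second run by primes. Put*

$$\boldsymbol\Delta_j=\boldsymbol\xi_j'-\boldsymbol\xi_j,\qquad\boldsymbol\psi_j=\phi(\boldsymbol\xi'_j)-\phi(\boldsymbol\xi_j),\qquad\Lambda_j=\max\{\|\mathbf e\|,\|\boldsymbol\Delta_1\|,\ldots,\|\boldsymbol\Delta_j\|\}.$$

*Then $\|\boldsymbol\Delta_1-\mathbf e\|\le\Lambda_0/T$, and $\|\boldsymbol\Delta_{j+1}-\mathbf K\boldsymbol\psi_j\|\le\Lambda_j/T$ for $1\le j<D$.*

*(iii) In the setting of (ii), for $k_D<k\le T$,*

$$\|\mathbf x'^k-\mathbf x^k\|\ge\tfrac13\max_j\|\boldsymbol\psi_j\|-\|\mathbf e\|-\Lambda_D/T.$$

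*Proof.* **The projection.** Let $\mathbf W$ be the symmetric $mD\times mD$ matrix whose only nonzero blocks are

$$\mathbf W_{j+1,j}=\mathbf W_{j,j+1}^T=-2\mathbf K/\Gamma_{k_{j+1},k_j}.$$

Each term of $\Gamma_{k_{j+1},k_j}$ is at least $(1-1/(2w))^w\ge\frac12$. Hence $\Gamma_{k_{j+1},k_j}\ge w/2$ and $\|\mathbf W\|\le1/20$.

Set $\mathbf N=(\mathbf I-\mathbf W)^{1/2}(\mathbf I+\mathbf W)^{-1/2}$. The Taylor coefficients of $(1\mp t)(1-t^2)^{-1/2}$ have absolute value at most 1. So in every induced norm $\|\cdot\|_*$ with $\|\mathbf W\|_*<1$,

$$\|\mathbf N^{\pm1}-\mathbf I\|_*\le\frac{\|\mathbf W\|_*}{1-\|\mathbf W\|_*}. \tag{10}$$

Let $\mathbf P$ project orthogonally onto $\{(\mathbf x,\mathbf N\mathbf x)\}$. Since $(\mathbf I+\mathbf N^2)^{-1}=(\mathbf I+\mathbf W)/2$,

$$\mathbf P=\begin{pmatrix}\mathbf I\\\mathbf N\end{pmatrix}\frac{\mathbf I+\mathbf W}2\begin{pmatrix}\mathbf I&\mathbf N\end{pmatrix}.$$

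Thus $\|\mathbf P\|\le2$, and the upper left block of $\mathbf P$ is $(\mathbf I+\mathbf W)/2$. The map $\mathbf Z\mathbf h=(\mathbf h,-\mathbf N^{-1}\mathbf h)$ takes values in $\ker\mathbf P$. Define $\mathbf U\mathbf e=\mathbf Z(\mathbf e,\mathbf 0,\ldots,\mathbf 0)$. By (10), $\mathbf U$ satisfies the stated bounds, and also $\|\mathbf U\mathbf e\|\le2\|\mathbf e\|$.

**The clock.** Let $\mathbf t\in\mathbb R^{mD}$ equal $\tau_{k_j}$ on block $j$. Since $\nu_{k+w}\le\nu_k+w$, for $k\ge w^2+w$ we have

$$\tau_{k+w}-\tau_k\le\tau_k-\tau_{k-w}+w^2\le\tau_k.$$

Adjacent blocks of $\mathbf t$ therefore differ by a factor of at most 2. So $\mathbf W$ has norm at most $1/10$ for the weighted norm $\max_i|x_i|/t_i$. By (10), $\mathbf N^{-1}\mathbf t\ge\mathbf 0$ and $\mathbf N\mathbf 1\ge\frac{18}{19}\mathbf 1$ entrywise.

Put $V=T^{5/(2-p)}$, so that $V^{p-2}=T^{-5}$ and $\eta=1/(VT^8)$. For $\|\mathbf h\|\le V/8$ define

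$$\mathbf b(\mathbf h)=V(\mathbf 1,\mathbf N\mathbf 1)+\mathbf Z(\mathbf h-V\mathbf t).$$

Then $\|\mathbf b(\mathbf h)\|\le2VT^2\le T^q$, and

$$(\mathbf I-\mathbf P+\tau_k\mathbf P)\mathbf b(\mathbf h)=\boldsymbol\chi^k+\mathbf Z\mathbf h,\qquad\boldsymbol\chi^k=V\big(\tau_k\mathbf 1-\mathbf t,\ \tau_k\mathbf N\mathbf 1+\mathbf N^{-1}\mathbf t\big).$$

Call block $j$ *active* at time $k_j$. Call all other entries at times $1\le k\le T$ *idle*. Active entries of $\boldsymbol\chi^k$ vanish. Idle entries have absolute value between $\frac{18}{19}V$ and $3VT^2$.

Consider any run with $\|\mathbf M-\mathbf P\|\le\eta$ and $\|\mathbf b-\mathbf b(\mathbf h)\|\le\eta$. We claim that

$$\|\mathbf v^k-\boldsymbol\chi^k-\mathbf Z\mathbf h\|\le V/16\qquad(1\le k\le T). \tag{11}$$

If this holds before time $k$, then $\|\mathbf v^l\|\le4VT^2$ for $l<k$. The sum in (8) then has norm at most $4T^2(4VT^2)^{p-1}\le16V/T$. By (9),

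$$\|(\mathbf I-\mathbf P+\tau_k\mathbf P)(\mathbf b-\mathbf b(\mathbf h))+\mathbf r^k\|\le5T^2\eta+24VT^4\eta\le29T^{-4}. \tag{12}$$

Since $T>300$, (11) follows by induction.

Every idle entry of $\mathbf v^k$ consequently has absolute value at least $V/2$ and the sign of the same entry of $\boldsymbol\chi^k$. For $v\ge V/2$ we have $v-\phi(v)\ge V/4$. By (6), $\phi$ is $8T^{-5}$-Lipschitz on each of the half-lines $\pm v\ge V/2$. For $p=1$ it is constant on each.

**Tuning.** Let $\boldsymbol\xi(\mathbf h)=(\boldsymbol\xi_1,\ldots,\boldsymbol\xi_D)$ for the run $(\mathbf P,\mathbf b(\mathbf h))$. This is continuous in $\mathbf h$, and $\|\boldsymbol\xi(\mathbf h)-\mathbf h\|\le V/16$ by (11). The map $\mathbf h\mapsto\bar{\boldsymbol\xi}+\mathbf h-\boldsymbol\xi(\mathbf h)$ therefore sends the cube $\|\mathbf h\|\le V/8$ into itself. Brouwer's theorem gives a fixed point $\bar{\mathbf h}$. Put $\bar{\mathbf b}=\mathbf b(\bar{\mathbf h})$. The run $(\mathbf P,\bar{\mathbf b})$ then has $\boldsymbol\xi_j=\bar{\boldsymbol\xi}_j$ for every $j$.

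**Comparing two runs.** For (i), take $(\mathbf P,\bar{\mathbf b})$ as the unprimed run and the admissible run as the primed one. For (ii) and (iii), take the two given runs. In both cases define $\boldsymbol\Delta_j$ and $\boldsymbol\psi_j$ as in (ii), and let $\boldsymbol\delta^k=\mathbf v'^k-\mathbf v^k$. Let $\iota_j$ insert a vector into block $j$ of $\mathbb R^d$. Subtracting the two instances of (8) gives

$$\boldsymbol\delta^k=\mathbf s^k-\sum_{j:\,k_j<k}\Gamma_{k,k_j}\mathbf P\iota_j\boldsymbol\psi_j+\mathbf o^k,\qquad\|\mathbf o^k\|\le17T^{-3}\max_{l<k}\|\boldsymbol\delta^l\|. \tag{13}$$

Here $\mathbf o^k$ contains the idle entries, which contribute at most $2T^2\cdot8T^{-5}\max_{l<k}\|\boldsymbol\delta^l\|$. For (i), $\mathbf s^k$ is the vector bounded in (12). For (ii) and (iii), $\mathbf s^k=\mathbf U\mathbf e$, and $\mathbf o^k$ also contains $\mathbf r'^k-\mathbf r^k$, which is bounded by the difference form of (9).

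Let $\sigma=\max_{k\le T}\|\mathbf s^k\|$ and $k_{D+1}=T$. The vectors $\iota_j\boldsymbol\psi_j$ have disjoint supports, and $\|\boldsymbol\psi_j\|\le\|\boldsymbol\Delta_j\|$. For $0\le j\le D$ and $k\le k_{j+1}$, (13) therefore gives

$$\max_{l\le k}\|\boldsymbol\delta^l\|\le2\sigma+4T\max_{i\le j}\|\boldsymbol\Delta_i\|,\qquad\|\mathbf o^k\|\le68T^{-2}\Big(\sigma+\max_{i\le j}\|\boldsymbol\Delta_i\|\Big). \tag{14}$$

At time $k_1$ the sum in (13) is empty. At time $k_{j+1}$, for $1\le j<D$, its contribution to block $j+1$ is exactly

$$-\tfrac12\Gamma_{k_{j+1},k_j}\mathbf W_{j+1,j}\boldsymbol\psi_j=\mathbf K\boldsymbol\psi_j=\Psi(\boldsymbol\xi_j')-\Psi(\boldsymbol\xi_j).$$

Now (i) follows from (14), since $\sigma\le29T^{-4}$ and $\bar{\boldsymbol\xi}_{j+1}=\Psi(\bar{\boldsymbol\xi}_j)$. Part (ii) follows because $\sigma\le2\|\mathbf e\|$, and $\mathbf U\mathbf e$ equals $\mathbf e$ on block 1 and zero on blocks $2,\ldots,D$.

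For $k>k_D$, the first $mD$ coordinates of the sum in (13) equal $\frac12(\mathbf I+\mathbf W)(\Gamma_{k,k_j}\boldsymbol\psi_j)_{j\le D}$. Their norm is at least $\frac{19}{40}\max_j\|\boldsymbol\psi_j\|$. All entries are idle at time $k$, so $\|\mathbf x'^k-\mathbf x^k\|\ge(1-8T^{-5})\|\boldsymbol\delta^k\|$. With (14), this proves (iii). ∎

### 3.3. An expanding network

Identify $\mathbb R^2$ with $\mathbb C$, and consider the real polynomial map

$$\Phi(\zeta)=\zeta^4(3-2|\zeta|^2).$$

For $|u|=1$ we have $\Phi(u)=u^4$, and the derivative is

$$\Phi'(u)\omega=4\mathrm i\,u^4\operatorname{Im}(\omega/u). \tag{15}$$

Thus $\Phi$ attracts nearby points to the unit circle and stretches the circle by a factor of four.

The next lemma is a case of universal approximation with derivatives [15]. We include the usual argument because we need it to tolerate changes in the biases.

**Lemma 3.2.** *For every $\varepsilon>0$ there are $m$, $\mathbf B_1\in\mathbb R^{m\times2}$, $\mathbf B_2\in\mathbb R^{2\times m}$ and $\boldsymbol\kappa\in\mathbb R^m$ such that, for all $\tilde{\boldsymbol\kappa}$ in a neighborhood of $\boldsymbol\kappa$, the function*

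$$\zeta\mapsto\mathbf B_2\phi(\mathbf B_1\zeta+\tilde{\boldsymbol\kappa})-\Phi(\zeta)$$

*is bounded by $\varepsilon$ and is $\varepsilon$-Lipschitz on the disc $|\zeta|\le2$.*

*Proof.* Every polynomial is a linear combination of powers of linear forms. It therefore suffices to treat $t\mapsto t^r$ on a bounded interval.

For $p>1$, the function $\phi$ is smooth, nonconstant and sublinear on $(0,\infty)$, so it is not a polynomial there. Choose $v>0$ with $\phi^{(r)}(v)\ne0$. As $h\to0$,

$$\frac1{h^r\phi^{(r)}(v)}\sum_{i=0}^r(-1)^{r-i}\binom ri\phi(v+iht)\longrightarrow t^r$$

in $C^1$ on the interval. For fixed small $h$, a small change in the biases is also small in $C^1$.

For $p=1$, interpolate $t^r$ linearly on a fine uniform grid. The interpolant is an affine function plus $\sum_i\gamma_i(t-t_i)_+$, with each $\gamma_i$ of the order of the mesh. On the interval, for large $X$,

$$1=\phi(2),\qquad t=X\phi(t/X),\qquad(t-t_i)_+=X\big(\phi((t-t_i)/X-1)+1\big).$$

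A small change in the biases adds a small constant and moves the knots slightly. If each knot moves by less than half the mesh, the slope at any point changes by at most $\max_i|\gamma_i|$. ∎

Fix a sufficiently small absolute constant $\varepsilon$. Take the network of Lemma 3.2, and set

$$\mathbf K=\mathbf B_1\mathbf B_2,\qquad\bar{\boldsymbol\xi}_1=\mathbf B_11+\boldsymbol\kappa,\qquad\bar{\boldsymbol\xi}_{j+1}=\Psi(\bar{\boldsymbol\xi}_j),\qquad\mathbf e_0=\mathbf B_1\mathrm i,$$

where $1$ and $\mathrm i$ are viewed as vectors in $\mathbb R^2$. These objects depend only on $p$. By (15) the network is not constant in the direction $\mathrm i$ near 1, so $\mathbf e_0\ne\mathbf 0$.

Let $\mathcal A=\{\zeta:||\zeta|-1|\le2\varepsilon\}$. On $\mathcal A$ we have $|\Phi(\zeta)|=1+O(\varepsilon^2)$. So for every $\tilde{\boldsymbol\kappa}$ allowed in Lemma 3.2, the network maps $\mathcal A$ into itself. In particular, the orbit $\bar{\boldsymbol\xi}_j$ is bounded by

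$$B=1+\max_{|\zeta|\le2}\|\mathbf B_1\zeta+\boldsymbol\kappa\|,$$

and Theorem 3.1 applies once $T\ge B$.

**Lemma 3.3.** *There is $c_0>0$, depending only on $p$, such that the following holds when $T$ is large enough in terms of $p$. If $(\mathbf M,\mathbf b)$ and $(\mathbf M,\mathbf b+\alpha\mathbf U\mathbf e_0)$ are admissible and $2^{-D}\le|\alpha|\le1/T$, then*

$$\|\mathbf x'^k-\mathbf x^k\|\ge c_0\qquad(k_D<k\le T).$$

*Proof.* We use an invariant cone, as is standard for hyperbolic maps [16]. Put $\zeta_0=1$ and $\zeta'_0=1+\mathrm i\alpha$. For $j\ge1$ put $\zeta_j=\mathbf B_2\phi(\boldsymbol\xi_j)$, and for $0\le j<D$ put $\boldsymbol\kappa_j=\boldsymbol\xi_{j+1}-\mathbf B_1\zeta_j$. Define the primed quantities in the same way. Then

$$\zeta_{j+1}=\mathbf B_2\phi(\mathbf B_1\zeta_j+\boldsymbol\kappa_j). \tag{16}$$

By Theorem 3.1(i), $\boldsymbol\kappa_0$ and $\boldsymbol\kappa'_0$ are within $O_p(1/T)$ of $\boldsymbol\kappa$. For $j\ge1$, if $\boldsymbol\xi_1,\ldots,\boldsymbol\xi_j$ are bounded by $B$, then $\|\boldsymbol\kappa_j-\boldsymbol\kappa\|\le(1+2B)/T$. By induction, in both runs every $\boldsymbol\kappa_j$ lies in the neighborhood of Lemma 3.2, every $\zeta_j$ lies in $\mathcal A$, and $\|\boldsymbol\xi_j\|\le B$.

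Let $\omega_j=\zeta_j'-\zeta_j$. Theorem 3.1(ii), with $\mathbf e=\alpha\mathbf e_0=\mathbf B_1\omega_0$, says that $\|\boldsymbol\kappa_j'-\boldsymbol\kappa_j\|\le\Lambda_j/T$. Since $\boldsymbol\Delta_{j+1}=\mathbf B_1\omega_j+\boldsymbol\kappa_j'-\boldsymbol\kappa_j$, we get $\Lambda_j=O_p(\max_{i\le j}|\omega_i|)$. For large $T$, (16) and Lemma 3.2 now give

$$\big|\omega_{j+1}-\big(\Phi(\zeta_j')-\Phi(\zeta_j)\big)\big|\le2\varepsilon\max_{i\le j}|\omega_i|. \tag{17}$$

Suppose that $|\omega_j|\le\varepsilon$ for all $j\le D$, and write $u_j=\zeta_j/|\zeta_j|$. We show by induction that

$$|\operatorname{Im}(\omega_j/u_j)|\ge\tfrac34|\omega_j|,\qquad\text{and}\qquad|\omega_j|\ge2|\omega_{j-1}|\ \text{ if }j\ge1. \tag{18}$$

This holds for $j=0$, because $\omega_0=\mathrm i\alpha$ and $u_0=1$. Assume it holds up to $j$. Then the maximum in (17) is $|\omega_j|$. The segment from $\zeta_j$ to $\zeta_j'$ lies within $3\varepsilon$ of $u_j$, and $u_{j+1}=u_j^4+O(\varepsilon)$. By (15) and (17),

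$$\omega_{j+1}/u_{j+1}=4\mathrm i\operatorname{Im}(\omega_j/u_j)+O(\varepsilon|\omega_j|),$$

with an absolute implied constant. The main term is purely imaginary and has modulus at least $3|\omega_j|$. For small $\varepsilon$ this gives (18) at $j+1$.

It follows that $|\omega_D|\ge2^D|\alpha|\ge1$, a contradiction. As $|\omega_0|\le\varepsilon$, there is a $j\ge1$ with $|\mathbf B_2\boldsymbol\psi_j|=|\omega_j|>\varepsilon$. Theorem 3.1(iii) completes the proof, since $\|\mathbf e\|=O_p(1/T)$ and $\Lambda_D=O_p(1)$. ∎

## 4. A Hard Learning Problem

We now prove Theorem 2.1. Implied constants depend only on $p$.

### 4.1. The distribution

Use the network of Section 3.3 with the smallest allowed $w$, and put

$$D=\lceil\log_2n\rceil,\qquad T=\lfloor\lambda^{-1/(4q+6)}\rfloor,\qquad c=\min\Big\{\frac1{2w},\ \frac1{8q+12},\ \frac{c_0}2\Big\}.$$

Choose $C\ge2/c$ so that $k_D=2Dw<C\log n$ for large $n$. We also have $k_1\ge\log n$, $d\le k_D$, and $T\ge\lambda^{-c}\ge(\log n)^2$. So the hypotheses of Theorem 3.1 hold for large $n$, and $d\le T$. We will use

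$$\sqrt\lambda\le T^{-2q-3},\qquad n^{-1/2}\le\lambda. \tag{19}$$

Let $\mathbf H=\mathbf I-(1-\eta/8)\mathbf P$. Choose an orthonormal eigenbasis $\mathbf u_1,\ldots,\mathbf u_d$ of $\mathbf H$ with $\mathbf u_1$ parallel to $\mathbf U\mathbf e_0$. The eigenvalues satisfy $h_i\in\{1,\eta/8\}$ and $h_1=1$. Set $\pi_1=1-1/T$ and $\pi_i=1/(T(d-1))$ for $i>1$, so that every $\pi_i\ge T^{-2}$.

To draw an example from $\mathcal D$, choose type $i$ with probability $\pi_i$ and put

$$\mathbf a=\sqrt{\lambda h_i/\pi_i}\ \mathbf u_i,\qquad y=\mathbf a^T\mathbf x^\circ+\epsilon,\qquad\mathbf x^\circ=\mathbf H^{-1}\bar{\mathbf b},$$

with independent $\epsilon$ uniform on $[-\frac12,\frac12]$. Then $\mathbb E\,\mathbf a\mathbf a^T=\lambda\mathbf H$. By (19), $\|\mathbf a\|_2\le T\sqrt\lambda\le1$. Also $\|\mathbf x^\circ\|_2\le8T^{2q+1}$, so $|\mathbf a^T\mathbf x^\circ|\le8/T$ and $|y|\le1$.

### 4.2. Redrawing one example

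Let $\hat\pi_i$ be the frequency of type $i$ in $S$, and let $\mathbf n_S=(n\lambda)^{-1}\sum_l\epsilon_l\mathbf a_l$. Then

$$\mathbb E\sum_i(\hat\pi_i/\pi_i-1)^2\le\frac{T^3}n,\qquad\mathbb E\|\mathbf n_S\|_2^2\le\frac T{n\lambda}.$$

By Markov's inequality and (19), with probability at least $1-2/T$,

$$\max_i|\hat\pi_i/\pi_i-1|\le T^2n^{-1/2}\le T^{-4q-4},\qquad\|\mathbf n_S\|_2\le T(n\lambda)^{-1/2}\le T^{-2q-2}. \tag{20}$$

The data of the run (7) are determined by

$$\frac{\boldsymbol\Sigma}\lambda=\sum_i\frac{\hat\pi_i}{\pi_i}h_i\mathbf u_i\mathbf u_i^T,\qquad\mathbf b=\frac\lambda{sL}\Big(\sum_i\frac{\hat\pi_i}{\pi_i}\mathbf u_i\mathbf u_i^T\bar{\mathbf b}+\mathbf n_S\Big).$$

Under (20), both $L/\lambda$ and $s$ equal $1+O(T^{-4q-4})$. Hence

$$\|\mathbf M-\mathbf P\|\le\eta/4+O(T^{-4q-3})\le\eta,\qquad\|\mathbf b-\bar{\mathbf b}\|=O(T^{-2q-2})\le\eta,$$

and the run is admissible.

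Let $y_1$ and $y_1'$ be the old and new labels of the first example. With probability at least $1-8/T\ge1-\lambda^c$, all of the following hold:

- Both $S$ and $S'$ satisfy (20).
- The old and the new first example both have type 1.
- $|y_1'-y_1|\ge1/T$.

On this event the two samples share $\boldsymbol\Sigma$, $L$, $s$ and $\mathbf M$. Moreover,

$$\mathbf b'-\mathbf b=\frac{(y_1'-y_1)\mathbf a_1}{nsL}=\alpha\mathbf U\mathbf e_0,\qquad|\alpha|=\Theta\Big(\frac{|y_1'-y_1|}{n\sqrt\lambda}\Big).$$

By (19), $2^{-D}\le1/n\le|\alpha|\le1/T$ for large $n$, so Lemma 3.3 applies. Multiplying back by $s\ge\frac12$ gives the first inequality in (4).

On the same event, $\boldsymbol\Sigma\succeq(\lambda\eta/16)\mathbf I$. The two objectives differ by an affine function whose gradient has norm at most $\sqrt{2\lambda}/n$. Their minimizers are therefore unique, also for $p=1$, and

$$\|\mathbf x^*(S)-\mathbf x^*(S')\|_2\le\frac{16\sqrt2\,T^q}{n\sqrt\lambda}\le\frac1{\lambda n}.$$

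Finally, let $\boldsymbol\delta$ be the difference of the two $k$th iterates, and let $\mathbf m$ be their midpoint. The left side of (2) equals $|\mathbf a^T\boldsymbol\delta|\,|\mathbf a^T\mathbf m-y|$. It is at least $c$ for $\mathbf a=\boldsymbol\delta/\|\boldsymbol\delta\|_2$ and one of $y=\pm1$, which proves the claim on uniform stability. Under $\mathcal D$, the conditional mean of $|\mathbf a^T\mathbf m-y|$ given $\mathbf a$ is at least $\frac14$. So the left side of (5) is at least

$$\frac14\sum_i\sqrt{\lambda h_i\pi_i}\,|\mathbf u_i^T\boldsymbol\delta|\ge\frac c{4T}\sqrt{\lambda\eta/8}\ge\lambda,$$

by (19). This proves Theorem 2.1. ∎

### 4.3. Discussion

- Theorem 2.1 does not say that FISTA overfits. Its iterates have norm at most $\lambda^{-1/p}$ (see the Appendix), so uniform convergence over that ball still applies. What fails is the insensitivity of the fitted model to a single example.
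- The training features in the construction are short and the coefficient vector is long. Relative to the norm of the iterate, (4) guarantees a displacement of at least $c\lambda^{1/p}$. Inequality (5) measures the effect on the distribution that generated the data.
- The condition on $\theta_k$ also covers constant momentum close enough to 1, and scheduled restarts whose first restart comes after iteration $C\log n$. It does not cover backtracking or restarts that depend on the iterates.
- We have not optimized the constants, and they deteriorate as $p\to2$. At $p=2$ the recursion (3) is affine and the construction is unavailable.

## 5. Conclusion

For $1<p<2$, the two solvers proposed in [1] approach the same stable estimator but differ sharply along the way. ADMM with $\rho\ge\lambda$ keeps a stability constant polynomial in $1/\lambda$ at every iteration. The constant of FISTA is exponential in a power of $1/\lambda$, and the instability occurs for typical samples from a suitable well-specified linear model. The exact power remains open, as does the question of whether a bounded number of features suffices.

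## Appendix A. Proof of Theorem 2.2

Here $\|\cdot\|$ is the Euclidean or spectral norm, primes refer to $S'$, and $C$ depends only on $p$ and may change between occurrences.

Put $R=\lambda^{-1/p}\le1/\lambda$. Every $\mathbf x$ with $F(\mathbf x)\le F(\mathbf 0)\le\frac12$ has $\|\mathbf x\|\le R$. Away from zero, the Hessian of $\|\mathbf x_i\|^p$ has radial eigenvalue $p(p-1)\|\mathbf x_i\|^{p-2}$ and tangential eigenvalue $p\|\mathbf x_i\|^{p-2}$. As in [1], it follows that $g$ is strongly convex on $\{\max_i\|\mathbf x_i\|\le X\}$ with modulus

$$\mu(X)=\lambda p(p-1)X^{p-2}.$$

For neighbors, $\|\nabla f(\mathbf x)-\nabla f'(\mathbf x)\|\le2(\|\mathbf x\|+1)/n$ and $|L-L'|\le1/n$.

### A.1. ADMM

We combine the perturbation argument of [7] with a Douglas–Rachford contraction estimate of the kind in [17].

Put $\mathbf s^k=\mathbf z^k+\mathbf u^k$. Then $\mathbf s^{k+1}=\mathcal T(\mathbf s^k)$, where $\mathcal T$ is defined by

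$$\mathbf z=\operatorname{prox}_{g/\rho}(\mathbf s),\qquad\mathbf u=\mathbf s-\mathbf z,\qquad\mathbf x=\operatorname{prox}_{f/\rho}(\mathbf z-\mathbf u),\qquad\mathcal T(\mathbf s)=\mathbf x+\mathbf u.$$

Here $\mathbf u=\nabla g(\mathbf z)/\rho$. With $\mathbf h=\nabla f(\mathbf x)/\rho$, we also have $\mathcal T(\mathbf s)=\mathbf z-\mathbf h$. Write $\delta$ for differences between two inputs to $\mathcal T$. Expanding squares gives

$$\|\delta\mathbf s\|^2-\|\delta\mathcal T\|^2=\|\delta\mathbf z-\delta\mathbf x\|^2+2\,\delta\mathbf u^T\delta\mathbf z+2\,\delta\mathbf h^T\delta\mathbf x. \tag{A.1}$$

So $\mathcal T$ is nonexpansive, as are the maps $\mathbf s\mapsto\mathbf z$ and $\mathbf s\mapsto\mathbf x$. The fixed point $\mathbf x^*-\nabla f(\mathbf x^*)/\rho$ has norm at most $R+1/\rho$, because $\|\nabla f(\mathbf x^*)\|^2\le2f(\mathbf x^*)\le1$. For either sample, all $\mathbf x^k$ and $\mathbf z^k$ therefore have norm at most $X=2R+1/\rho\le3/\lambda$.

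Let $\mu=\mu(X)$ and $Q=\rho/\mu+1/\rho$. Apply (A.1) to the inputs $\mathbf s^k$ and $\mathbf s'^k$. By strong convexity, $\mathbf 0\preceq\boldsymbol\Sigma\preceq\mathbf I$ and Cauchy–Schwarz, its right side is at least

$$2(\mu/\rho)\|\delta\mathbf z\|^2+2\rho\|\delta\mathbf h\|^2\ge(2/Q)\|\delta\mathcal T\|^2.$$

Thus $\mathcal T$ contracts this pair by the factor $(1+2/Q)^{-1/2}\le1-1/(Q+2)$. Changing the sample contributes

$$\|\mathcal T(\mathbf s'^k)-\mathcal T'(\mathbf s'^k)\|\le\frac{\|(\nabla f-\nabla f')(\mathbf x'^{k+1})\|}\rho\le\frac{2(X+1)}{n\rho}.$$

Summing the geometric series gives

$$\|\mathbf z^k-\mathbf z'^k\|\le\frac{2(X+1)}n\Big(\frac1\mu+\frac2\rho+\frac1{\rho^2}\Big)\le\frac{C\lambda^{-3}}n.$$

The loss is $(X+1)$-Lipschitz on the ball of radius $X$, which completes the proof of (a).

### A.2. FISTA

**Bounded movement.** Up to an additive constant, the function minimized in (3) lies between $F$ and $F+\frac L2\|\cdot-\hat{\mathbf x}^k\|^2$. Comparing its values at $\mathbf x^{k+1}$ and $\mathbf x^k$ gives

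$$F(\mathbf x^{k+1})+\frac{L+\mu}2\|\mathbf x^{k+1}-\mathbf x^k\|^2\le F(\mathbf x^k)+\frac L2\|\mathbf x^k-\mathbf x^{k-1}\|^2,$$

at first with $\mu=0$. Hence $F(\mathbf x^k)\le\frac12$ and $\|\mathbf x^k\|\le R$. This step also works for $p=1$ and any weights in $[0,1]$. We may now take $\mu=\mu(R)\ge(p-1)\lambda^2$ and sum, obtaining

$$\sum_k\|\mathbf x^{k+1}-\mathbf x^k\|^2\le1/\mu. \tag{A.2}$$

The same holds for $S'$.

**The difference recursion.** By symmetry assume $L\ge L'$. We may assume $L>0$, since otherwise both runs vanish. Let $\Omega=\operatorname{prox}_{g/L}$, and put

$$\mathbf v^k=\mathbf x^k+\nabla g(\mathbf x^k)/L,\qquad\mathbf v'^k=\mathbf x'^k+\nabla g(\mathbf x'^k)/L.$$

Then $\mathbf x^k=\Omega(\mathbf v^k)$ and $\mathbf x'^k=\Omega(\mathbf v'^k)$. With $\mathbf M=\mathbf I-\boldsymbol\Sigma/L$, the optimality conditions in (3) give

$$\mathbf v'^{k+1}-\mathbf v^{k+1}=\mathbf M(\hat{\mathbf x}'^k-\hat{\mathbf x}^k)+\mathbf e^k/L,$$

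where

$$\mathbf e^k=(\nabla f-\nabla f')(\hat{\mathbf x}'^k)+(L-L')(\mathbf x'^{k+1}-\hat{\mathbf x}'^k),\qquad\|\mathbf e^k\|\le12R/n.$$

The map $\Omega$ is $C^1$, with a symmetric block diagonal Jacobian. Let $\gamma=\lambda/L\ge\lambda$. On a group where the output has norm $r$, the radial and tangential eigenvalues of the Jacobian are

$$\frac{r^{2-p}}{r^{2-p}+\gamma p(p-1)}\qquad\text{and}\qquad\frac{r^{2-p}}{r^{2-p}+\gamma p}. \tag{A.3}$$

Let $\mathbf J_k$ be the average Jacobian on the segment from $\mathbf v^{k+1}$ to $\mathbf v'^{k+1}$. In each group the output norm increases with the input norm, so $r\le R$ along the segment. Hence

$$\mathbf 0\preceq\mathbf J_k\preceq\frac L{L+\mu}\mathbf I\preceq\frac1{1+\mu}\mathbf I.$$

The differences $\boldsymbol\delta^k=\mathbf x'^k-\mathbf x^k$ therefore satisfy

$$\binom{\boldsymbol\delta^{k+1}}{\boldsymbol\delta^k}=\mathcal M_k\binom{\boldsymbol\delta^k}{\boldsymbol\delta^{k-1}}+\binom{\mathbf J_k\mathbf e^k/L}{\mathbf 0},\qquad\mathcal M_k=\begin{pmatrix}(1+\theta_k)\mathbf J_k\mathbf M&-\theta_k\mathbf J_k\mathbf M\\\mathbf I&\mathbf 0\end{pmatrix}. \tag{A.4}$$

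Give a pair of vectors the larger of their two norms. Then $\|\mathcal M_k\|\le3$, and the forcing term has norm at most $12R/(n\mu)\le C\lambda^{-3}/n$. This proves the first bound in (b).

**Slow variation.** For the second bound we freeze the coefficients, as in the theory of slowly varying systems [18].

Both functions in (A.3) are at most $C\lambda^{-1}r^{2-p}$, and are $(2-p)$-Hölder in $r$ with constant $C/\lambda$. For nonzero vectors $\mathbf x,\tilde{\mathbf x}$, the projections onto their directions differ by at most

$$\min\{1,\|\mathbf x-\tilde{\mathbf x}\|/\|\mathbf x\|\}\le(\|\mathbf x-\tilde{\mathbf x}\|/\|\mathbf x\|)^{2-p}.$$

Since $\Omega$ is nonexpansive, its Jacobian is thus $(2-p)$-Hölder with constant $C/\lambda$.

By (3) and $L'\le L$, each of $\mathbf v^{k+1}$ and $\mathbf v'^{k+1}$ is a fixed affine function of the corresponding pair $(\mathbf x^{k+1},\hat{\mathbf x}^k)$, with coefficient matrices of norm at most 1. By (A.2), the squared increments of both sequences sum to at most $C/\mu$. Consequently

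$$\sum_k\|\mathbf J_{k+1}-\mathbf J_k\|^{2/(2-p)}\le\lambda^{-C}. \tag{A.5}$$

Let $\mathcal M(\mathbf J)$ be the matrix in (A.4) with $\theta_k=1$ and $\mathbf J_k=\mathbf J$. For $t\in[0,1]$, both eigenvalues of $\begin{pmatrix}2t&-t\\1&0\end{pmatrix}$ have modulus $\sqrt t$. The entries of its $m$th power are polynomials bounded by $(m+1)t^{(m-1)/2}$. For $m\ge3$, each has the form $t\,P(t)$ with $|P(t)|\le(m+1)t^{(m-3)/2}$. The corresponding block of $\mathcal M(\mathbf J)^m$ is

$$\mathbf J^{1/2}P(\mathbf J^{1/2}\mathbf M\mathbf J^{1/2})\mathbf J^{1/2}\mathbf M.$$

For $\mathbf 0\preceq\mathbf J\preceq(1+\mu)^{-1}\mathbf I$, it follows that

$$\|\mathcal M(\mathbf J)^m\|\le2(m+1)(1+\mu)^{-(m-3)/2}.$$

Choose $4\le m\le\lambda^{-C}$ so that this is at most $\frac14$. All lower powers have norm at most $3m$.

Divide time into windows of length $m$. Call a window *quiet* if, throughout it, $1-\theta_k\le c_1m^{-3}$ and $\|\mathbf J_{k+1}-\mathbf J_k\|\le c_1m^{-4}$, where $c_1$ is a small absolute constant. In a quiet window every $\mathcal M_k$ is within $5c_1m^{-3}$ of a single $\mathcal M(\mathbf J)$. Expanding the product over the window bounds its norm by

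$$\tfrac14+3m\big((1+15c_1m^{-2})^m-1\big)\le\tfrac12.$$

By (A.5) and $1-\theta_k\le4/(k+2)$, the number $N$ of windows that are not quiet is at most $\lambda^{-C}$. Any product of $j$ consecutive matrices $\mathcal M_k$ therefore has norm at most $3^{m(N+2)}\,2^{N+2-j/m}$. Summing over $j$ in (A.4) gives $\|\boldsymbol\delta^k\|\le\exp(\lambda^{-C})/n$ for all $k$. ∎
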